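# The Logarithmic Price of Edge-Dependent Concave Priors in MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov random fields with $k$ ordered labels often use concave smoothness priors in order to preserve discontinuities. When all edges share the Potts, the linear or one truncated linear prior, maximum a posteriori (MAP) inference has a constant-factor approximation. This paper settles the case in which every edge has its own concave prior. By concave conjugacy, the whole class is exactly equivalent to models with two kinds of edges, Potts and linear. We prove that the integrality gap of the standard relaxation and, under the Unique Games Conjecture, the optimal approximation ratio are both $\Theta(\log k)$. For truncation thresholds between $a$ and $b$, the answer is $\Theta(1+\log(b/a))$. We also determine, up to a universal constant, the full trade-off between the factors lost on the two kinds of edges. The lower bound comes from a log-correlated Gaussian field on the labels.

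## 1. Introduction

Many structured prediction tasks, such as stereo matching and image restoration, ask for a labeling $\mathbf x\in[k]^N$ of the nodes of a graph that minimizes

$$E(\mathbf x)=\sum_{u\in N}\theta_u(x_u)+\sum_{e=uu'}c_e(|x_u-x_{u'}|).\tag{1}$$

Here the $\theta_u\ge0$ are arbitrary data terms, and $c_e$ is the prior on the edge $e$. For convex priors one minimum cut solves (1), even if they differ from edge to edge [11]. Concave priors preserve jumps better, but make the problem NP-hard.

Approximation theory has concentrated on the case where all $c_e$ are multiples of one function. The Potts prior has ratio $2$ [4, 14], which is optimal under the Unique Games Conjecture [20]. The truncated linear prior has ratio $4$ [10], improved to $2+\sqrt2$ by linear programming [6] and by graph cuts [16]. An arbitrary shared metric has ratio $O(\log k)$ [8, 14, 15], with a matching integrality gap on specially constructed metrics [12]. In the language of optimal transport, Li and Anantharam [18] couple all distributions on the line within a constant factor for each fixed cost $|x-y|^q$, $0<q<1$.

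However, these constant-factor methods are tuned to the shape of the prior, and do not cover a truncation threshold that varies across the image. Ajanthan et al. [1] formulate iterative reweighting with a different concave function in each term, but guarantee only that the energy decreases. To our knowledge, it was open whether edge-dependent concave priors allow a constant ratio, and the best lower bound was the factor $2$ of the Potts model.

Our starting point is the theory of self-paced learning of Liu, Ma, Meng, Wang and Zhang [19]. There, a concave increasing objective is a minimum of weighted losses plus a regularizer on the weight, and models are combined by convolution. We apply this to edges instead of samples and obtain three results. Firstly, every concave prior is assembled exactly from two extreme priors. Secondly, the optimal ratio is $\Theta(\log k)$, although the two extreme priors separately have ratios $2$ and $1$. Thirdly, factors $\alpha$ on Potts edges and $\beta$ on linear edges are attainable together, up to a universal constant, exactly when

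$$H(\alpha,\beta):=\alpha\ln(1+\beta/\alpha)+\beta\ln(1+\alpha/\beta)\ \ge\ \ln k .$$

Our algorithms adapt the hierarchical rounding of Kleinberg and Tardos [14]. The main new ingredient is the lower bound.

Section 2 collects the tools, and Section 3 gives the conjugate reduction. Section 4 constructs the roundings. Section 5 gives the lower bounds and the resulting thresholds. Longer proofs are in the appendices.

## 2. Related contents on priors and roundings

We write $[k]=\{1,\dots,k\}$, $\mathbf e_i$ for the unit vectors of $\mathbb R^k$, and $s_+=\max(s,0)$. Parallel edges are allowed.

### 2.1 Concave priors

**Definition 1 (Concave Prior).** A concave prior is a continuous, concave, nondecreasing function $c$ on $[0,\infty)$ with $c(0)=0$. For integers $1\le a\le b\le k-1$, the class $\mathcal C(a,b)$ consists of those that are linear on $[0,a]$ and constant on $[b,\infty)$. The truncated linear prior is $T_\tau(l)=\min(l,\tau)$.

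On label differences, $T_1$ is the Potts prior, $T_{k-1}$ is the linear prior, and every concave prior agrees with a member of $\mathcal C(1,k-1)$. Concave priors are subadditive, so $c(|x-y|)$ obeys the triangle inequality.

**Property 1 (Conjugacy [19, 21]).** Let $R(v)=\sup_{l\ge0}\{c(l)-vl\}\ge0$ be the negative of the concave conjugate of $c$. For $l>0$,
$$c(l)=\min_{v\ge0}\{vl+R(v)\},$$
and every supergradient $v\in\partial c(l)$ attains the minimum.

### 2.2 Relaxation and rounding

For distributions $\mu,\nu$ on $[k]$, let $W_c(\mu,\nu)$ be the minimum of $\mathbb E\,c(|X-Y|)$ over their couplings. The local polytope relaxation of (1) is the linear program [6]
$$\min_{(\mu_u)}\ \sum_u\langle\theta_u,\mu_u\rangle+\sum_{e=uu'}W_{c_e}(\mu_u,\mu_{u'}).$$
We call $(\mu_u)$ a fractional solution.

**Definition 2 (Rounding).** A rounding is a family of jointly distributed labels $X_\mu\sim\mu$, one for each distribution $\mu$ on $[k]$. It has factor $\alpha$ for $c$ if $\mathbb E\,c(|X_\mu-X_\nu|)\le\alpha W_c(\mu,\nu)$ for all $\mu,\nu$.

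A pair of distributions with $\nu=\mu+\delta(\mathbf e_y-\mathbf e_x)$, $x\ne y$, is a *move* of mass $\delta$ and length $l=|x-y|$.

**Property 2 (Moves Suffice).** Let $c$ be a concave prior and $\varphi\ge0$. If $\mathbb E\,c(|X_\mu-X_\nu|)\le\delta\varphi(l)$ for every move, then $\mathbb E\,c(|X_\mu-X_\nu|)\le W_\varphi(\mu,\nu)$ for all $\mu,\nu$.

To see this, carry out the entries of an optimal transport plan one at a time and use the triangle inequality.

### 2.3 Partitions of finite perimeter

**Property 3 (Compactness and Structure [2, Theorems 3.39, 3.59, 4.17]).** Let $\Omega\subset\mathbb R^k$ be a bounded open box. Suppose the level sets of $f_j:\Omega\to[k]$ have uniformly bounded perimeter in $\Omega$. Then a subsequence converges almost everywhere to some $f:\Omega\to[k]$ whose level sets have finite perimeter. Moreover, there are a finite measure $\sigma$ on $\Omega$, Borel labels $x(\mathbf w)\ne y(\mathbf w)$ and Borel unit vectors $\mathbf n(\mathbf w)$ such that the distributional gradient satisfies
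$$D(g\circ f)=\big(g(y)-g(x)\big)\,\mathbf n\,\sigma\qquad\text{for every }g:[k]\to\mathbb R.$$

Here $\sigma$ is the area measure on the interfaces, $\mathbf n$ is the normal, and $x,y$ are the labels on the two sides.

### 2.4 Unique games and juntas

A unique game is a distribution on the edges $(s,s')$ of a bipartite graph, each carrying a permutation $\tau$ of $[D]$. An assignment $i(\cdot)$ satisfies an edge if $i(s')=\tau(i(s))$. The value of the game is the largest satisfiable fraction of edges.

We call a task *UG-hard* if, for some $\varepsilon>0$ and every fixed $D$, distinguishing value at least $1-\varepsilon$ from value at most $\varepsilon$ reduces to it in polynomial time. Under the Unique Games Conjecture [13], such a task is NP-hard.

For a function $f$ on the uniform Boolean cube, $\mathrm{Inf}(f)$ is the sum, over all bits, of the probability that flipping that bit changes $f$.

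**Property 4 (Junta Theorem [9]).** For all $A,\xi>0$ there is $J$ such that every Boolean $f$ with $\mathrm{Inf}(f)\le A$ agrees, outside a set of measure $\xi$, with a function of at most $J$ bits.

Applying this to each level set extends it to $[k]$-valued functions, with $J$ also depending on $k$.

## 3. Concave conjugate theory for edge-dependent priors

### 3.1 Conjugate representation

The weight and the regularizer in Property 1 become the coefficients of two fixed priors.

**Theorem 1 (Conjugate Representation).** Let $c\in\mathcal C(a,b)$. For $j=a,\dots,b$ choose $v_j\in\partial c(j)$ and put
$$c_j=v_jT_b+\frac{R(v_j)}{a}\,T_a .$$
Then $c(l)=\min_jc_j(l)$ for every integer $l\ge0$.

*Proof.* On $[a,b]$ we have $c_j(l)=v_jl+R(v_j)\ge c(l)$, with equality at $l=j$. Both $c$ and $c_j$ are linear on $[0,a]$ and constant on $[b,\infty)$. Hence $c_j\ge c$ everywhere, $c_a=c$ on $[0,a]$, and $c_b=c$ on $[b,\infty)$. ∎

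### 3.2 Model equivalence

**Theorem 2 (Equivalence with Two Priors).**

1. Problem (1) with priors in $\mathcal C(a,b)$ reduces, with no loss in the ratio, to problem (1) with multiples of $T_a$ and $T_b$.
2. A rounding with factor $\alpha$ for both $T_a$ and $T_b$ has factor $\alpha$ for every $c\in\mathcal C(a,b)$.
3. A rounding with factors $\alpha$ for $T_1$ and $\beta$ for $T_{k-1}$ satisfies $\mathbb E\,c(|X_\mu-X_\nu|)\le W_\varphi(\mu,\nu)$ for every concave prior $c$, where $\varphi(l)=\alpha\,c(\beta l/\alpha)$.

*Proof.* (1) Replace an edge with prior $c$ by a path whose links carry $c_a,\dots,c_b$ and whose inner nodes have zero data terms. Each link is a pair of parallel edges. Minimizing over the inner labels gives the infimal convolution of the links. This is at least $c$, by $c_j\ge c$ and the triangle inequality. Placing the whole jump on the best link gives equality.

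(2) For a move of length $l$, choose $j$ with $c_j(l)=c(l)$. Then
$$\mathbb E\,c(|X_\mu-X_\nu|)\le\mathbb E\,c_j(|X_\mu-X_\nu|)\le\alpha\delta c_j(l)=\alpha\delta c(l),$$
and Property 2 applies.

(3) On label differences, $c\le vT_{k-1}+R(v)T_1$ whenever $R(v)<\infty$. So a move costs at most $\delta\min_v\{\beta vl+\alpha R(v)\}=\delta\alpha\,c(\beta l/\alpha)$. ∎

The rescaling in part 3 has the same form as the action of the age parameter in [19].

## 4. Two methods for designing a rounding

A *schedule* is a chain of integers $1=M_0\mid M_1\mid\dots\mid M_h$ with $M_h\ge k$. Draw a uniform shift modulo $M_{h-1}$. For $j<h$, the level-$j$ cells are the shifted consecutive intervals of length $M_j$. Level $h$ has a single cell, which contains all labels.

To generate $X_\mu$, descend from the top cell, moving from a cell $B$ to its child $B'$ with probability $\mu(B')/\mu(B)$. Each cell has its own independent randomness, shared by all $\mu$. Each level uses one of two methods.

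- The **clock method** gives the children independent standard exponential variables $\mathcal E_{B'}$ and selects the minimizer of $\mathcal E_{B'}/\mu(B')$ (see [3, 18]).
- The **quantile method** orders the children and inverts their distribution function at one uniform variable.

**Theorem 3 (Cost of a Schedule).** Let $c=T_\tau$. For a move of mass $\delta$ and length $l$, we have $\mathbb E\,c(|X_\mu-X_\nu|)\le\delta\sum_{j=1}^hA_j$, where
$$A_j=\begin{cases}4\min(1,l/M_{j-1})\,c(M_j)&\text{at a clock level},\\[2pt] 6\min(l,M_j)\,c(M_{j-1})/M_{j-1}&\text{at a quantile level}.\end{cases}$$

The proof is in Appendix A.

**Corollary 4.**

1. One rounding has factor $10+12\lceil\log_2(b/a)\rceil$ for all priors in $\mathcal C(a,b)$.
2. If $\alpha,\beta\ge1$ and $H(\alpha,\beta)\ge\ln k$, one rounding has factor $131\alpha$ for the Potts prior and $131\beta$ for the linear prior.

*Proof.* (1) Let $r=\lceil\log_2(b/a)\rceil$. Use quantile levels $M_j=2^{j-1}a$ for $1\le j\le r+1$, followed by one clock level. By Theorem 2 it suffices to treat $c\in\{T_a,T_b\}$. Note that $\min(1,l/M)\,c(M)\le c(l)$ for every $M$.

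The first level contributes $6\min(l,a)\le6c(l)$. Each of the next $r$ levels contributes at most $12c(l)$. The last contributes at most $4c(l)$, because $c$ is constant beyond $M_{r+1}\ge b$.

(2) Let $s=\min(\alpha,\beta)$ and $S=\max(\alpha,\beta)$. Then $\ln k\le H\le s\ln(2eS/s)$. Take $h=\lceil s\rceil\le2s$ and $M_j=M^j$, where $M=\lceil k^{1/h}\rceil\le4eS/s$. Using only clock levels gives factors $(4h,4hM)$ for the Potts and linear priors. Using only quantile levels gives $(6hM,6h)$. Since $6h\le12s$ and $6hM\le131S$, one of the two choices works. ∎

## 5. Lower bound theory for mixed priors

By Theorem 2, the hardest instances can be taken to have only Potts and linear edges. For a labeling or fractional solution of such an instance, let $U$, $P$ and $V$ be the data, Potts and linear parts of its cost.

### 5.1 A logarithmic kernel

For $k\ge4$ put
$$K=\lfloor\sqrt k\rfloor,\qquad L=\ln K,\qquad \kappa(l)=\Big(\ln\frac{K}{1+l}\Big)_+ .$$
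The kernel $\kappa$ has height $L$. Nevertheless, the difference of two of its translates is controlled, with no factor $L$, by a Potts term and a linear term together.

**Theorem 5 (Interface Inequality).** Let $t,t'>0$ satisfy $e^{-t}+e^{-t'}=1$, and put $p=t+4/K$ and $q=4t'$. For all $x,y\in[k]$ and $\mathbf n\in\mathbb R^k$,
$$\sum_{i=1}^k\big|\kappa(|i-x|)-\kappa(|i-y|)\big|\,|n_i|\ \le\ p\sum_{i=1}^k|n_i|+q\,|x-y|\sum_{i=1}^{k-1}|n_i-n_{i+1}|.$$

*Proof.* Let $u_i$ be the coefficient of $|n_i|$ on the left, and let $l=|x-y|$. We have
$$\sum_iu_i|n_i|\le t\|\mathbf n\|_1+\|\mathbf n\|_\infty\sum_i(u_i-t)_+,\qquad \|\mathbf n\|_\infty\le\frac{\|\mathbf n\|_1}{k}+\sum_i|n_i-n_{i+1}|.$$
Since $K/k\le1/K$, it suffices to show that $\sum_i(u_i-t)_+\le\min(4K,\,4lt')$.

The first bound follows from $\sum_i\kappa(|i-x|)\le2\ln(K^K/K!)\le2K$.

For the second, put $j=1+\min(|i-x|,|i-y|)$. Then $u_i\le\ln(1+l/j)$, and each $j$ arises from at most four indices $i$. Therefore
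$$\sum_i(u_i-t)_+\le4\int_0^\infty\big(\ln(1+l/s)-t\big)_+ds=4\int_t^\infty\frac{l\,dr}{e^r-1}=4lt'.\qquad∎$$

### 5.2 Gap instances

**Theorem 6 (Gap Instance).** There is a universal constant $C_1$ with the following property. For all $k\ge4$ and $t,t'$ as above, there is a finite instance with Potts and linear edges in which every labeling has energy at least $L/2$, while some fractional solution has
$$U\le C_1L/K,\qquad P\le C_1(t+1/K),\qquad V\le C_1t'.$$

The proof is in Appendix B. Each node encodes a sample of a Gaussian field on the labels, with covariance $\kappa/L$, and its data term asks for a label at which the field is high. A fractional solution spreads over all such labels at little cost. An integral labeling has to track the field. Gaussian integration by parts expresses its success as an integral over its interfaces, and Theorem 5 charges that integral to the edges.

Certifying interface energy by one vector field per label is the paired calibration method of Lawlor and Morgan [17]. Related certificates are used for multiway cut gaps in [5].

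**Theorem 7 (From Gaps to Hardness).** Fix an instance with Potts and linear edges, with optimum $\mathrm{OPT}$ and a fractional solution with parts $U,P,V$. For every $\eta>0$, it is UG-hard to distinguish between the following cases for instances of the same kind on the same labels:

- some labeling has parts at most $U+\eta$, $P+\eta$ and $V+\eta$;
- every labeling has energy at least $\mathrm{OPT}-\eta$.

This is the gap-to-hardness principle of [20] and [7]. Since we need the three parts separately, Appendix C gives a proof.

### 5.3 Approximation thresholds

An algorithm has *guarantee* $(\gamma,\alpha,\beta)$ if its output has energy at most $\gamma U(\mathbf x)+\alpha P(\mathbf x)+\beta V(\mathbf x)$ for every labeling $\mathbf x$. A rounding with Potts and linear factors $\alpha,\beta$ gives the guarantee $(1,\alpha,\beta)$ in expectation: solve the relaxation with the edges reweighted by $\alpha$ and $\beta$, and then round. The next result is the converse of Corollary 4(2).

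**Theorem 8 (Optimal Trade-off).** There is a universal $c_0>0$ with the following property. If $\alpha,\beta\ge1$ and $H(\alpha,\beta)<c_0\ln k$, then no rounding has factor $\alpha$ for the Potts prior and $\beta$ for the linear prior. Moreover, achieving the guarantee $(k^{1/4},\alpha,\beta)$ is UG-hard.

*Proof.* Bernoulli's inequality gives $H\ge\ln(1+\alpha)+\ln(1+\beta)>1$. Hence $\ln k>1/c_0$ and $\alpha\le k^{c_0}$. For small enough $c_0$, it follows that $k\ge4$, $\alpha\le K$, $k^{1/4}L\le K$ and $L\ge\frac13\ln k$.

Apply Theorem 6 with $t=\ln(1+\beta/\alpha)$ and $t'=\ln(1+\alpha/\beta)$. These satisfy $e^{-t}+e^{-t'}=1$ and $\alpha t+\beta t'=H$. If also $c_0\le1/(18C_1)$, then
$$k^{1/4}U+\alpha P+\beta V\le C_1(2+H)\le3C_1H<L/2\le\mathrm{OPT}.\tag{2}$$
A rounding with the stated factors would have expected energy below $\mathrm{OPT}$, which is impossible. An algorithm with the stated guarantee would distinguish the cases of Theorem 7 for small $\eta$. ∎

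As $H$ is homogeneous of degree one, the two bounds match up to a universal rescaling of $(\alpha,\beta)$. In particular, a constant factor on either kind of edge forces a factor $k^{\Omega(1)}$ on the other.

**Theorem 9 (Main Theorem).** There is a universal $c_1>0$ such that the following hold for problem (1) with edge-dependent priors in $\mathcal C(a,b)$.

1. A randomized polynomial-time algorithm has expected ratio $10+12\lceil\log_2(b/a)\rceil$ against the relaxation.
2. The integrality gap is at least $c_1\ln(b/a)$. For fixed $a,b,k$, achieving any ratio $1\le\alpha<c_1\ln(b/a)$ is UG-hard. Both statements hold even if every prior is a multiple of $T_a$ or of $T_b$.

For unrestricted concave priors, the gap and the approximation threshold are therefore $\Theta(\log k)$.

*Proof.* For part 1, solve the relaxation and apply Corollary 4(1).

For part 2, let $k'=\lfloor b/a\rfloor+1$. Keep the labels $1,1+a,\dots,1+(k'-1)a$, and exclude the others by sufficiently large data terms. On the retained labels, $T_a/a$ is the Potts prior and $T_b/a$ is the linear prior on $[k']$. If $c_1$ is small and $1\le\alpha\le c_1\ln k'$, then $H(\alpha,\alpha)=2\alpha\ln2<c_0\ln k'$ and $\alpha\le k'^{1/4}$. Inequality (2) then gives $\alpha(U+P+V)<\mathrm{OPT}$, and Theorem 8 gives the hardness. ∎

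## 6. Conclusion

Concave conjugacy reduces MAP inference with arbitrary concave priors to a mixture of two elementary ones, and the price of mixing them is logarithmic in the ratio of their thresholds. There is also an unconditional consequence for optimal transport. The quantile coupling is optimal for all convex costs at once, whereas the best single coupling for all concave costs on $[k]$ loses $\Theta(\log k)$. The lower bounds concern general graphs, and we make no claim about planar pixel grids.

## Appendix A. Proof of Theorem 3

We use two facts about child distributions $\pi,\pi'$ at total variation distance $d$.

- Under the clock method, both select child $i$ with probability $1/\sum_j\max(\pi_j/\pi_i,\pi'_j/\pi'_i)\ge\min(\pi_i,\pi_i')/(1+d)$, whenever $\pi_i\pi'_i>0$. So they disagree with probability at most $2d$.
- Under the quantile method, the expected difference of the selected indices is the optimal transport cost between $\pi$ and $\pi'$ for the index distance.

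Let the move go from $x$ to $y$, and fix the shift. Charge the cost to the cell $B$ at which the two descents first separate. Both reach $B$ with probability at most $m_B=\min(\mu(B),\nu(B))$, independently of the randomness of $B$.

Let $B$ be at level $j$, with $m_B>0$. Its two child distributions coincide unless $B$ contains $x$ or $y$ and these lie in different level-$(j-1)$ cells. In that case $m_Bd\le\delta$. Indeed, if $B$ contains both points, conditional mass $\delta/m_B$ moves between two children. If it contains only one, then one conditional law is a mixture of the other with a point mass of weight at most $\delta/m_B$.

*Clock level.* The shift separates $x$ and $y$ at level $j-1$ with probability $\min(1,l/M_{j-1})$. Then at most two cells are charged, each at most $2\delta c(M_j)$.

*Quantile level.* If the selected indices differ by $\Delta\ge1$, the final labels differ by at most $2\Delta M_{j-1}$. By subadditivity, the cost is at most $2\Delta c(M_{j-1})$. It remains to bound $\sum_Bm_B\,\mathbb E\Delta$ on average over the shift.

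A cell containing both points contributes $\delta$ times the difference of their child indices. This averages to at most $\delta\min(l,M_j)/M_{j-1}$. The points lie in different level-$j$ cells with probability at most $\min(1,l/M_j)$, and then each of two cells contributes at most $\delta M_j/M_{j-1}$. The total is at most $3\delta\min(l,M_j)/M_{j-1}$. ∎

## Appendix B. Proof of Theorem 6

**Step 1: the field.** The sequence $\kappa$ is convex and eventually zero, so it is a nonnegative combination of the sequences $(j-l)_+$, $j\ge1$. Each matrix $\big((j-|x-y|)_+\big)_{x,y}$ is a Gram matrix of indicators of intervals. Hence there is a centered Gaussian vector $\mathbf G\in\mathbb R^k$ with
$$\mathbb E\,G_xG_y=\kappa(|x-y|)/L .$$
Its coordinates are standard normal, and two coordinates at distance at least $K-1$ are independent.

Fix, independently of $k$, a smooth $1$-Lipschitz function $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ but not identically. Put
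$$m=\mathbb E\psi(G_1)>0,\qquad S=\frac1k\sum_i\psi(G_i),\qquad Q=\frac1k\sum_i(1-G_i)_+ .$$
Each summand has variance at most $1$ and is correlated with at most $2K$ summands. So $S$ and $Q$ have variance at most $2K/k\le2/K$. Also $\mathbb EQ\le2$.

By Chebyshev's inequality, the event $\mathcal B=\{S<m/2\}$ has probability at most $8/(m^2K)$. By Cauchy–Schwarz,
$$\mathbb E[(1+Q)\mathbf 1_{\mathcal B}]\le3\Pr(\mathcal B)+\sqrt{\mathrm{Var}(Q)\Pr(\mathcal B)}\le\frac1K\Big(\frac{24}{m^2}+\frac4m\Big).$$
Splitting according to $\mathcal B$ gives
$$\mathbb E\,\frac{1+Q}{S+1/K}\le\frac{10}m+\frac{24}{m^2}=:C_0.\tag{3}$$

Let $\mathbf Z$ be independent of $\mathbf G$, with a smooth density $\rho$ compactly supported in $(1/K,2/K)^k$. Put $\mathbf Y=\psi(\mathbf G)+\mathbf Z$, with $\psi$ applied coordinatewise. Then $\mathbf Y\in[1/K,2]^k$ and $\|\mathbf Y\|_1\ge k(S+1/K)$. Define the continuous functions
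$$\varrho(\mathbf w)=\mathbb E\,\rho(\mathbf w-\psi(\mathbf G)),\qquad \vartheta_i(\mathbf w)=\mathbb E\big[(1-G_i)_+\,\rho(\mathbf w-\psi(\mathbf G))\big].$$
The first is the density of $\mathbf Y$.

**Step 2: the instance.** Let $\Omega=(\frac1{2K},3)^k$ and $\Omega_1=(\frac1{4K},4)^k$. Put $\omega=\varrho+\epsilon$, where $\epsilon>0$ satisfies $\epsilon\int_{\Omega_1}k\|\mathbf w\|_1^{-1}d\mathbf w\le1$. Take $p,q$ from Theorem 5. For $\delta>0$, the instance $I_\delta$ has node set $\delta\mathbb Z^k\cap\Omega_1$. Each node $\mathbf w$ has

- the data term $\theta_{\mathbf w}(i)=\delta^kL\,\vartheta_i(\mathbf w)$;
- a Potts edge of weight $\delta^{k-1}p\,\omega(\mathbf w)$ to $\mathbf w+\delta\mathbf e_i$, for each $i\le k$;
- a linear edge of weight $\delta^{k-1}q\,\omega(\mathbf w)$ to $\mathbf w+\delta(\mathbf e_i-\mathbf e_{i+1})$, for each $i<k$.

Edges that leave $\Omega_1$ are omitted.

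**Step 3: the fractional solution.** Take $\mu_{\mathbf w}=\mathbf w/\|\mathbf w\|_1$. On each edge listed at $\mathbf w$, the unweighted transport cost is at most $\delta/\|\mathbf w\|_1$. By (3),
$$\int_{\Omega_1}\omega(\mathbf w)\frac{k}{\|\mathbf w\|_1}\,d\mathbf w\le C_0+1.$$
Riemann sums therefore give $\limsup P\le(C_0+1)p$ and $\limsup V\le(C_0+1)q$ as $\delta\to0$. Whenever $G_i<1$ we have $Y_i=Z_i\le2/K$. Hence
$$\lim_{\delta\to0}U=L\,\mathbb E\sum_i(1-G_i)_+\frac{Y_i}{\|\mathbf Y\|_1}\le\frac{2L}K\,\mathbb E\frac{Q}{S+1/K}\le\frac{2C_0L}K .$$
The three claimed bounds thus hold for all small $\delta$, with $C_1=4(C_0+2)$.

**Step 4: a limiting labeling.** Suppose, for a contradiction, that along a sequence $\delta\to0$ there are labelings $f_\delta$ of $I_\delta$ with energy below $L/2$. Extend $f_\delta$ to be constant on each cube $\mathbf w+[0,\delta)^k$.

For small $\delta$, a facet meeting $\Omega$ between differently labeled cubes has area $\delta^{k-1}$ and costs at least $\delta^{k-1}p\epsilon$. So the perimeters in $\Omega$ are uniformly bounded. Pass to a subsequence and take $f,\sigma,x,y,\mathbf n$ from Property 3. By dominated convergence, the data parts tend to
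$$L\int_\Omega\vartheta_{f(\mathbf w)}(\mathbf w)\,d\mathbf w=L\,\mathbb E\big(1-G_{f(\mathbf Y)}\big)_+ .\tag{4}$$

For the edges, let $g:[k]\to\mathbb R$, $\mathbf d\in\mathbb Z^k$, and $\phi\in C_c^\infty(\Omega)$ with $|\phi|\le\omega$. Summation by parts gives
$$\int g(f)\,\partial_{\mathbf d}\phi=\lim_{\delta\to0}\ \delta^{k-1}\sum_{\mathbf w}\phi(\mathbf w)\big[g(f_\delta(\mathbf w))-g(f_\delta(\mathbf w+\delta\mathbf d))\big].$$
Taking the supremum over $\phi$ yields
$$\int\omega\,|g(y)-g(x)|\,|\langle\mathbf n,\mathbf d\rangle|\,d\sigma\le\liminf_{\delta\to0}\ \delta^{k-1}\sum_{\mathbf w\in\Omega}\omega(\mathbf w)\big|g(f_\delta(\mathbf w))-g(f_\delta(\mathbf w+\delta\mathbf d))\big|.$$

For the linear edges, use $g(z)=z$ and $\mathbf d=\mathbf e_i-\mathbf e_{i+1}$. For the Potts edges, use $\mathbf d=\mathbf e_i$, sum over the indicators $g$ of the $k$ labels, and divide by two. Since $\omega\ge\varrho$, the lower limit of the total edge cost is at least
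$$\mathcal A:=\int\varrho\,\Big(p\sum_i|n_i|+q\,|x-y|\sum_i|n_i-n_{i+1}|\Big)d\sigma.\tag{5}$$

**Step 5: Gaussian integration by parts.** For a label $z$, and for $\mathbf s$ in a neighborhood of $[0,1]^k$, let
$$\Pi_z(\mathbf s)=\int_\Omega\mathbf 1[f(\mathbf w)=z]\,\rho(\mathbf w-\mathbf s)\,d\mathbf w.$$
The function $\rho(\cdot-\mathbf s)$ is smooth and compactly supported in $\Omega$. So $\Pi_z$ is smooth, and Property 3 gives
$$\partial_i\Pi_z(\mathbf s)=\int\rho(\mathbf w-\mathbf s)\big(\mathbf 1[y=z]-\mathbf 1[x=z]\big)n_i\,d\sigma .$$

For smooth $\Phi$ with bounded gradient, $\mathbb E[G_z\Phi(\mathbf G)]=\sum_i\mathbb E[G_zG_i]\,\mathbb E\,\partial_i\Phi(\mathbf G)$. Applying this to $\Phi=\Pi_z\circ\psi$, we obtain
$$\begin{aligned}
L\,\mathbb E\,G_{f(\mathbf Y)}&=L\sum_z\mathbb E\big[G_z\,\Pi_z(\psi(\mathbf G))\big]\\
&=\sum_{z,i}\kappa(|z-i|)\,\mathbb E\big[\psi'(G_i)\,\partial_i\Pi_z(\psi(\mathbf G))\big]\\
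&=\mathbb E\int\rho(\mathbf w-\psi(\mathbf G))\sum_i\psi'(G_i)\big(\kappa(|i-y|)-\kappa(|i-x|)\big)n_i\,d\sigma\\
&\le\mathcal A .
\end{aligned}$$
The last line uses $|\psi'|\le1$ and Theorem 5.

By (4) and (5), the lower limit of the energies of the $f_\delta$ is therefore at least
$$L\,\mathbb E\big[(1-G_{f(\mathbf Y)})_++G_{f(\mathbf Y)}\big]\ge L.$$
This contradicts the choice of the $f_\delta$. So $I_\delta$ has all the required properties for every sufficiently small $\delta$. ∎

## Appendix C. Proof of Theorem 7

Let $N$ be the node set of the fixed instance. At an arbitrarily small change in all costs, we may assume that its coefficients are rational, and that the entries of all $\mu_u$ are multiples of $1/m$ for a power of two $m$.

Write $\mu_u$ as the law of $\lambda_u(j)$, where $\lambda_u:[m]\to[k]$ and $j$ is uniform. By Birkhoff's theorem, each edge $e=uu'$ has an optimal coupling of the form $(\lambda_u(j),\lambda_{u'}(\pi_ej))$, with $\pi_e$ a permutation of $[m]$. We identify $[m]^D$ with a Boolean cube and let $\pi_e$ act coordinatewise.

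Given a unique game, orient its random edge $(s,s',\tau)$ at random, inverting $\tau$ when the edge is reversed. Then $s$ and $s'$ have the same law. Create nodes $(u,s,\mathbf z)$ for $\mathbf z\in[m]^D$, and write their labels as $f_{u,s}(\mathbf z)$. Let $\mathbf z$ be uniform, put $(\mathbf z\circ\tau)_i=z_{\tau(i)}$, and let $\zeta>0$. Define the energy as the sum of
$$\begin{aligned}
E_1&=\mathbb E_{s,\mathbf z}\Big[\sum_u\theta_u(f_{u,s}(\mathbf z))+\sum_{e=uu'}c_e\big(|f_{u,s}(\mathbf z)-f_{u',s}(\pi_e\mathbf z)|\big)\Big],\\
E_2&=\zeta\sum_u\mathbb E_s\,\mathrm{Inf}(f_{u,s}),\\
E_3&=\varepsilon^{-1/2}\sum_u\Pr\big[f_{u,s}(\mathbf z\circ\tau)\ne f_{u,s'}(\mathbf z)\big].
\end{aligned}$$
The terms $E_2$ and $E_3$ consist of Potts edges. The instance has polynomial size for fixed $D$.

*Completeness.* If $i(\cdot)$ satisfies a $1-\varepsilon$ fraction of the game, set $f_{u,s}(\mathbf z)=\lambda_u(z_{i(s)})$. The three parts of $E_1$ are then $U,P,V$, and
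$$E_2+E_3\le|N|\big(\zeta\log_2m+\sqrt\varepsilon\big).$$

*Soundness.* Suppose the game has value at most $\varepsilon$, and consider a labeling of energy at most $\mathrm{OPT}$. Fix $u$ and $\xi>0$. By Markov's inequality, $\mathrm{Inf}(f_{u,s})\le\mathrm{OPT}/(\zeta\xi)$ for all but a $\xi$ fraction of the $s$.

Apply Property 4 to these $s$, and use a constant function for the others. This gives functions $g_{u,s}$, each depending only on a nonempty set $J_{u,s}\subset[D]$ of at most $J$ coordinates, with $\Pr_{s,\mathbf z}[f_{u,s}\ne g_{u,s}]\le2\xi$. The bound $J$ does not depend on $\varepsilon$ or $D$.

Assigning to each $s$ a random element of $J_{u,s}$ shows that $\tau(J_{u,s})$ meets $J_{u,s'}$ with probability at most $J^2\varepsilon$. When these sets are disjoint, $g_{u,s}(\mathbf z\circ\tau)$ and $g_{u,s'}(\mathbf z)$ are independent. They then disagree with probability at least $\Pr_{\mathbf z}[g_{u,s}\ne x_{u,s}]$, where $x_{u,s}$ is a most likely value of $g_{u,s}$. Since $E_3\le\mathrm{OPT}$, their overall probability of disagreement is at most $4\xi+\mathrm{OPT}\sqrt\varepsilon$. Therefore
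$$\Pr_{s,\mathbf z}\big[f_{u,s}(\mathbf z)\ne x_{u,s}\big]\le6\xi+J^2\varepsilon+\mathrm{OPT}\sqrt\varepsilon=:\chi .$$

For each $s$, the tuple $(x_{u,s})_{u\in N}$ labels the fixed instance, and so costs at least $\mathrm{OPT}$. Hence $E_1\ge\mathrm{OPT}-C\chi$, where $C$ depends only on the fixed instance. Choosing $\zeta$, then $\xi$, then $\varepsilon$ small enough makes the errors in both cases less than $\eta$. ∎
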